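# Subcarriers Count as Samples: Sharper Generalization Bounds for Reservoir Computing-Based MIMO-OFDM Symbol Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jere, Safavinejad and Liu showed that an echo state network (ESN) with $M$ neurons and $K$ outputs, trained on $N$ sequences, has generalization error $O(\sqrt{MK/N})$ up to a logarithm. We first determine the best Rademacher complexity bound that their assumptions allow. We then go below it for their intended application, in which each sequence is an OFDM symbol with $n$ QAM subcarriers. For fixed channel and reservoir memory, $N$ can be replaced by $Nn$, up to logarithms, for every loss that is Lipschitz in the prediction and the label. For the squared loss, the expected generalization error is $O(\sqrt{\min\{K,M\}/(Nn)})$ with no logarithm, and this order is optimal. No receiver noise, smooth activation or mixing condition is needed. The proofs rest on a new concentration inequality for Lipschitz systems with fading memory driven by an OFDM waveform.**

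***Index Terms*—Reservoir computing, echo state network, generalization error, concentration of measure, MIMO-OFDM, symbol detection.**

## I. Introduction

A learning-based wireless receiver must adapt to a new channel from very few pilots. Reservoir computing (RC) suits this task because it fixes the recurrent weights and fits only a linear readout. ESNs trained in this way detect MIMO-OFDM symbols well after a handful of pilot symbols [2], [3].

Jere, Safavinejad and Liu [1, Theorem 2] analyzed such networks through the empirical Rademacher complexity (ERC). For a 1-Lipschitz loss and outputs bounded by $r_t$, their bound is

$$\mathcal R_N(\mathcal F_t)\le \frac4N+24r_t\sqrt{\frac{MK\log(2r_t\sqrt{JN})}{N}},\qquad J=\sqrt{M^2+K^2}.\tag{1}$$

This bound counts a whole OFDM symbol as one example. In their experiments $N=4$, although each symbol carries $n=1024$ subcarriers and the training loss sums over all of its time samples. It is natural to expect $Nn$ in the denominator. The difficulty is that these time samples are strongly dependent.

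### A. Our Contributions

Write $d=\min\{K,M\}$.

- Under the assumptions of [1], the worst-case ERC has exact order $\min\{1,\sqrt{Kd/N}\}$ (Theorem 1). The upper bound follows routinely from [7] and serves as our benchmark.
- For OFDM data and Lipschitz losses, the generalization error is $O(\sqrt{MK\log^3 n/(Nn)})$ (Theorem 2).
- For OFDM data and the squared loss, the expected error is $O(\sqrt{d/(Nn)})$, with a matching lower bound (Theorem 3).

Sec. II reviews earlier work. Sec. III gives the results and the main lemmas, Sec. IV applies them to detector design, and Sec. V concludes. The appendices complete the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. $\nabla$ is the Jacobian, $\mathbf e_m$ is a coordinate vector, and $\imath=\sqrt{-1}$. We put $\|X\|_{\psi_2}=\inf\{\nu>0:\mathbb E\exp(\|X\|^2/\nu^2)\le2\}$. The letter $C$ denotes positive absolute constants.

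## II. Related Work

### A. Generalization Bounds for Recurrent Neural Networks

The bounds of Chen, Li and Zhao [4] and of Cheng, Huang and Ma [5] decay with the number of independent sequences, as (1) does. For a fixed reservoir, Maurer's vector contraction inequality [7] already sharpens (1). Schliserman and Koren [8] show that the resulting dependence on $K$ is essentially tight under a Frobenius constraint. Our lower bound under a spectral constraint adapts a loss constructed by Feldman [9].

Bounds that decay with sequence length use mixing [10] or, for reservoirs, stationary inputs with decaying dependence [6]. An OFDM waveform has neither property (Sec. III-E). Tu, Frostig and Soltanolkotabi [11] obtain the full sample size without mixing. Their result concerns well-specified linear regression, with a number of trajectories at least of the order of the dimension.

### B. Nonlinear Functions of Multicarrier Signals

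Sason [12] proves concentration of the OFDM crest factor, which is a convex function of the symbols. The loss of an ESN is generally not convex in the symbols. Cherapanamjeri and Nelson [13] treat Lipschitz averages of Hadamard transforms with Gaussian coefficients.

The closest probabilistic result that we know is due to Angst and Poly [14]. They find $n^{-1/2}$ fluctuations for averages of a function of a trigonometric polynomial with non-Gaussian coefficients. Their theorem is asymptotic, and its test function is scalar, memoryless and analytic. Proposition 1 below is non-asymptotic and allows vector-valued Lipschitz functions with memory.

Our proof uses Lindeberg's replacement idea and the Cooley–Tukey splitting of the subcarriers. Comparing Gaussian-smoothed laws through likelihood ratios is a known device; see, for example, Zhai [15].

## III. Generalization of Echo State Networks

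### A. Data Space and Network Definition

An example is a sequence of inputs $\mathbf u(t)\in\mathbb R^D$ and labels $\mathbf s(t)\in\mathbb R^K$, $1\le t\le T$. With $\mathbf x(0)=\mathbf 0$ and $\mathbf s(0)=\mathbf 0$, the state in $\mathbb R^M$ is

$$\mathbf x(t)=\sigma\big(\mathbf W_{\rm res}\mathbf x(t-1)+\mathbf W_{\rm in}\mathbf u(t)+\mathbf W_{\rm fb}\mathbf s(t-1)\big).\tag{2}$$

The output is $\mathbf W\mathbf x(t)$, and only $\mathbf W\in\mathbb R^{K\times M}$ is trained.

For OFDM with $N_t$ transmit antennas, we identify $\mathbb C^{N_t}$ with $\mathbb R^K$, where $K=2N_t$. The number of subcarriers $n\ge4$ is a power of two. The cyclic prefix has length $T-n\in[0,n]$, and $t_0=T-n+1$. A vector of symbols $\boldsymbol\eta\in(\mathbb C^{N_t})^n=\mathbb R^{nK}$ has the $n$-periodic waveform

$$\mathbf c_{\boldsymbol\eta}(t)=\frac1{\sqrt{nK}}\sum_{k\in\mathbb Z_n}\boldsymbol\eta_k\,e^{2\pi\imath k(t-t_0)/n},\qquad t\in\mathbb Z.$$

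### B. Problem Formulation

The training set consists of $N$ i.i.d. examples. For a loss $\ell$ and independent uniform signs $\epsilon_i$, the ERC at time $t$ is

$$\mathcal R_N(\mathcal F_t)=\mathbb E_{\epsilon}\sup_{\|\mathbf W\|_2\le B_{\rm out}}\frac1N\sum_{i=1}^N\epsilon_i\,\ell(\mathbf W\mathbf x_i(t),\mathbf s_i(t)).$$

The detector is trained on all time samples [1, Eq. (23)]. We therefore consider

$$\mathcal L_N(\mathbf W)=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\ell(\mathbf W\mathbf x_i(t),\mathbf s_i(t)),\qquad \mathcal L(\mathbf W)=\mathbb E\mathcal L_N(\mathbf W).$$

The generalization error is $\Delta=\sup_{\|\mathbf W\|_2\le B_{\rm out}}|\mathcal L_N(\mathbf W)-\mathcal L(\mathbf W)|$.

### C. Main Results

The first four assumptions are those of [1].

*Assumption 1:* $\|\mathbf u(t)\|\le B_X$.

*Assumption 2:* $\|\mathbf s(t)\|\le B_S$.

*Assumption 3:* $\mathbf W_{\rm in},\mathbf W_{\rm res},\mathbf W_{\rm fb},\mathbf W$ have spectral norms at most $B_{\rm in},B_{\rm res},B_{\rm fb},B_{\rm out}$, respectively.

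*Assumption 4:* $\sigma$ is $\rho$-Lipschitz and $\sigma(0)=0$.

Put $\beta=\rho B_{\rm res}$ and $r_t=\rho B_{\rm out}(B_{\rm in}B_X+B_{\rm fb}B_S)\sum_{j=0}^{t-1}\beta^j$. Iterating (2) gives $B_{\rm out}\|\mathbf x(t)\|\le r_t$.

**Theorem 1:** *Under Assumptions 1–4, if $\ell$ is $\rho_\ell$-Lipschitz in its first argument, then*

$$\mathcal R_N(\mathcal F_t)\le\rho_\ell r_t\min\{1,\sqrt{2Kd/N}\}.\tag{3}$$

*For all $M,K,N,t$, there are an ESN with $B_{\rm fb}=0$, a convex loss and a sample that attain (3) up to an absolute constant.*

Further progress thus requires more information about the data. The next assumption describes an OFDM link with a given channel of $L\ge1$ taps.

*Assumption 5:* The reservoir satisfies the echo state condition $\beta<1$, and each example is generated as follows.

1. The $nK$ real coordinates of the symbol vector $\boldsymbol\xi$ are independent and symmetric, with variance 1 and magnitude at most 2.
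2. The label is $\mathbf s(t)=\chi(\mathbf c_{\boldsymbol\xi}(t))$, where $\chi$ is $B_S$-Lipschitz and bounded by $B_S$.
3. The input is $\mathbf u(t)=\chi_t(\mathbf c_{\boldsymbol\xi}(t),\dots,\mathbf c_{\boldsymbol\xi}(t-L+1);z(t))$. The noise variables $z(t)$ are independent of each other and of $\boldsymbol\xi$, with arbitrary laws. Each $\chi_t$ is bounded by $B_X$ and is $B_Xh_l$-Lipschitz in the sample at lag $l$, where $\sum_{l<L}h_l\le1$.

Under Assumption 5 we write

$$r=\lim_{t\to\infty}r_t,\qquad R=r+B_S,\qquad \tau=\max\{L,(1-\beta)^{-1}\}.$$

**Theorem 2:** *Let Assumptions 1–5 hold, and let $\ell$ be $\rho_\ell$-Lipschitz in each argument. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta\le C\rho_\ell R\,\tau\log n\,\sqrt{\frac{MK\log n+\log(2/\delta)}{Nn}}.\tag{4}$$

**Theorem 3:** *Let Assumptions 1–5 hold, and let $\ell(\mathbf y,\mathbf s)=\|\mathbf y-\mathbf s\|^2$. Then*

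$$\mathbb E\Delta\le CR^2\tau\sqrt{\frac d{Nn}}.\tag{5}$$

*Moreover, with probability at least $1-\delta$, every $\mathbf W\in\mathbb R^{K\times M}$, of any norm, satisfies*

$$|\mathcal L_N(\mathbf W)-\mathcal L(\mathbf W)|\le CR^2\Big(1+\frac{\|\mathbf W\|_2}{B_{\rm out}}\Big)^2\tau\log n\sqrt{\frac{d\log(2/\delta)}{Nn}}.\tag{6}$$

*Conversely, whenever $Nn\ge d$, some instance with $R=2$ and $\tau=1$ has $\mathbb E\Delta\ge\frac1{30}\sqrt{d/(Nn)}$.*

### D. Proof Strategy

Theorems 2 and 3 are proved in three steps.

1. View a time average along the ESN as a function of the QAM symbols.
2. Start with white Gaussian noise in place of the signal. Exchange half of the remaining noise for half of the remaining subcarriers, and repeat. The noise that is left keeps the function smooth.
3. Show that each exchange nearly preserves the mean of the function and of its Jacobian. What remains is a martingale whose variance can be bounded.

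Let $\phi_1,\dots,\phi_T$ map $\mathbb R^{nK}$ into a Euclidean space of any finite dimension. For $\tau\ge1$, call $G=\frac1T\sum_t\phi_t$ an *$(\Omega,\tau)$-average* if

$$\|\phi_t(\boldsymbol\eta)-\phi_t(\boldsymbol\eta')\|\le\sum_{j\ge0}\omega_j\|\mathbf c_{\boldsymbol\eta-\boldsymbol\eta'}(t-j)\|,\tag{7}$$

where $\omega_j\ge0$, $\sum_j\omega_j\le\Omega$, and $\sum_{j\ge w}\omega_j\le\Omega e^{1-w/\tau}$ for all integers $w\ge0$.

**Proposition 1:** *If $G$ is an $(\Omega,\tau)$-average and $\boldsymbol\xi$ is as in Assumption 5, then*

$$\mathbb E\|G(\boldsymbol\xi)-\mathbb EG(\boldsymbol\xi)\|^2\le\frac{C\Omega^2\tau^2}n,\qquad \|G(\boldsymbol\xi)-\mathbb EG(\boldsymbol\xi)\|_{\psi_2}\le\frac{C\Omega\tau\log n}{\sqrt n}.\tag{8}$$

We now prepare its proof, starting with two standard facts about Euclidean random vectors.

**Lemma 1:** *(a) Let $f$ be a function of independent variables. Suppose that $\sum_m\sup\|f(z')-f(z)\|^2\le\nu^2$ for every $z$, where the $m$th supremum is over $z'$ differing from $z$ only in coordinate $m$. Then $\|f-\mathbb Ef\|_{\psi_2}\le C\nu$.*

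*(b) If martingale differences $X_m$ have conditional $\psi_2$ norms bounded by constants $\nu_m$, then $\|\sum_mX_m\|_{\psi_2}\le C(\sum_m\nu_m^2)^{1/2}$.*

For (a), the Efron–Stein inequality gives $\mathbb E\|f-\mathbb Ef\|\le\nu$, and [16, Theorem 6.7] applied to $\|f-\mathbb Ef\|$ gives the tail. Part (b) follows from [17, Theorem 3.1].

By Parseval's identity, the map $\boldsymbol\eta\mapsto\sqrt K(\mathbf c_{\boldsymbol\eta}(t))_{t\bmod n}$ is orthogonal. Hence $\mathbb R^{nK}$ has an orthonormal *time basis*. The waveform of each of its members is supported on one residue modulo $n$, where it has norm $K^{-1/2}$. For fixed $j$, the times $t-j$ meet each residue at most twice. Therefore

$$\|G(\boldsymbol\eta)-G(\boldsymbol\eta')\|\le\frac{2\Omega}n\sum_{t\bmod n}\|\mathbf c_{\boldsymbol\eta-\boldsymbol\eta'}(t)\|\le\frac{2\Omega}{\sqrt{nK}}\|\boldsymbol\eta-\boldsymbol\eta'\|.\tag{9}$$

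For $v>0$, let $\mathsf S_vf(\boldsymbol\eta)=\mathbb Ef(\boldsymbol\eta+\sqrt v\,\boldsymbol\gamma)$, where $\boldsymbol\gamma\sim\mathcal N(\mathbf 0,\mathbf I_{nK})$. This smoothing preserves (7) and (9). Differentiating the first inequality in (9) along the time basis gives

$$\|\nabla\mathsf S_vG\|_F\le2\Omega/\sqrt n.\tag{10}$$

For a power of two $P\le n$, let $\mathcal C_P$ be the set of multiples of $n/P$ in $\mathbb Z_n$. In the next three lemmas, fix a power of two $P$ with $C_0\tau^2\le P\le n/2$. Let $I_P$ index the $PK$ real coordinates on the coset $\mathcal C_{2P}\setminus\mathcal C_P$, and let $\Pi_P$ be the projection onto them. Put

$$F_P=\mathsf S_{P/n}G,\qquad w=\lceil\tau\log P\rceil,\qquad\lambda=\frac{2w}P,\qquad\varepsilon_P=\frac{\Omega\tau^{3/2}}{P^{1/4}\sqrt n}.$$

Since $\lambda\le4\tau/\sqrt P$, we can choose the absolute constant $C_0$ so that $\lambda\le1/32$. We will also use $\Omega w^{3/2}/\sqrt{nP}\le C\varepsilon_P$.

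Let $Q_t$ be the orthogonal projection that keeps the waveform at the residues $t-w+1,\dots,t$ and sets it to zero elsewhere. By (7),

$$\|\phi_t(\boldsymbol\eta+\boldsymbol\zeta)-\phi_t(\boldsymbol\eta+Q_t\boldsymbol\zeta)\|\le\sum_{j\ge w}\omega_j\|\mathbf c_{\boldsymbol\zeta}(t-j)\|,\qquad\sum_{j\ge w}\omega_j\le\frac{e\Omega}P.\tag{11}$$

On waveforms, $\Pi_P$ is circular convolution with $\frac1n\sum_{k\in\mathcal C_{2P}\setminus\mathcal C_P}e^{2\pi\imath kj/n}$. This kernel equals $P/n$ at $j=0$ and vanishes for $0<|j|<P$. Also, the waveform of $\mathbf e_m$ has constant norm $(nK)^{-1/2}$. Since $w\le P$, we obtain

$$Q_t\Pi_PQ_t=\frac PnQ_t,\qquad\|Q_t\mathbf e_m\|^2=\frac wn.\tag{12}$$

**Lemma 2:** *Let $v\in\{P/(2n),P/n\}$. For all $t$ and $\boldsymbol\eta$ there are expansions*

$$\mathsf S_v\phi_t(\boldsymbol\eta+yQ_t\mathbf e_m)=\sum_{p\ge0}y^p\,\mathbf b_{m,p},\qquad m\in I_P,\ y\in\mathbb R,$$

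*such that, for every $p\ge1$ and every unit vector $\mathbf f$,*

$$\sum_{m\in I_P}\|\mathbf b_{m,p}\|^2\le\frac{2\lambda^{p-1}}{p!}\frac{\Omega^2P}n,\qquad\sum_{m\in I_P}\langle\mathbf f,\mathbf b_{m,p}\rangle^2\le\frac{2\lambda^{p-1}}{p!}\frac{\Omega^2P}{nK}.\tag{13}$$

*Proof:* Put $\mathbf a_m=Q_t\mathbf e_m/\sqrt v$ and $V=\phi_t(\boldsymbol\eta+\sqrt v\boldsymbol\gamma)$. By the Gaussian shift formula, the function to be expanded equals

$$\mathbb E\big[V\exp\big(y\langle\mathbf a_m,\boldsymbol\gamma\rangle-y^2\|\mathbf a_m\|^2/2\big)\big].$$

The exponential has the Hermite expansion $\sum_py^pH_{m,p}$ in $L^2$. For $p\ge1$, the variables $H_{m,p}$ are centered and satisfy $\mathbb EH_{m,p}H_{m',p}=\langle\mathbf a_m,\mathbf a_{m'}\rangle^p/p!$. Set $\mathbf b_{m,p}=\mathbb E[VH_{m,p}]$.

By (12), the Gram matrix of $(\mathbf a_m)_{m\in I_P}$ has norm at most 2 and diagonal entries at most $\lambda$. By the Schur product theorem, its $p$th entrywise power has norm at most $2\lambda^{p-1}$. Bessel's inequality then gives

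$$\sum_m\langle\mathbf f,\mathbf b_{m,p}\rangle^2\le\frac{2\lambda^{p-1}}{p!}\operatorname{Var}\langle\mathbf f,V\rangle.$$

Since $\mathbb E\|\mathbf c_{\boldsymbol\gamma}(t)\|^2=1$, (7) implies $\mathbb E\|V-\phi_t(\boldsymbol\eta)\|^2\le\Omega^2v$. Summing over an orthonormal basis of vectors $\mathbf f$ proves the first bound.

Since $\|\mathbf c_{\boldsymbol\zeta}(t)\|\le\|\boldsymbol\zeta\|/\sqrt K$, the Gaussian Poincaré inequality gives $\operatorname{Var}\langle\mathbf f,V\rangle\le\Omega^2v/K$. This proves the second bound. □

**Lemma 3:** *For every $\boldsymbol\eta$ there are vectors $\mathbf q_m(\boldsymbol\eta)$ and numbers $\varrho_m(\boldsymbol\eta)$, $m\in I_P$, such that for $|y|\le4$,*

$$\|F_P(\boldsymbol\eta+y\mathbf e_m)-F_P(\boldsymbol\eta)-y\,\partial_mF_P(\boldsymbol\eta)-y^2\mathbf q_m(\boldsymbol\eta)\|\le\varrho_m(\boldsymbol\eta).$$

*They satisfy $\sum_m\|\mathbf q_m\|^2\le2w\Omega^2/n$ and $\sum_m\varrho_m^2\le C\varepsilon_P^2$.*

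*Proof:* By the triangle inequality in $\ell_2(I_P)$, it suffices to treat one term $\mathsf S_{P/n}\phi_t$. Put $\vartheta=e\Omega/(P\sqrt{nK})$. By (11), replacing $y\mathbf e_m$ with $yQ_t\mathbf e_m$ changes this term by at most $|y|\vartheta$. Letting $y\to0$ shows that its derivative in coordinate $m$ is within $\vartheta$ of $\mathbf b_{m,1}$.

We may therefore take $\mathbf q_m=\mathbf b_{m,2}$ and $\varrho_m=8\vartheta+\sum_{p\ge3}4^p\|\mathbf b_{m,p}\|$. The bound on $\mathbf q_m$ is (13), which also gives

$$\Big(\sum_m\varrho_m^2\Big)^{1/2}\le8\vartheta\sqrt{PK}+C\lambda\Omega\sqrt{P/n}\le\frac{C\Omega w}{\sqrt{nP}}\le C\varepsilon_P.\qquad\square$$

**Lemma 4:** *The function $E_P(\boldsymbol\eta)=\mathbb EF_P(\boldsymbol\eta+\Pi_P\boldsymbol\xi)-F_{2P}(\boldsymbol\eta)$ satisfies $\|E_P\|\le C\varepsilon_P$ and $\|\nabla E_P\|_F\le C\varepsilon_P$ everywhere.*

*Proof:* Let $v=P/(2n)$. We first show that, for all $t$ and $\boldsymbol\eta$,

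$$\|\mathbb E\,\mathsf S_v\phi_t(\boldsymbol\eta+\Pi_P\boldsymbol\xi)-\mathsf S_{v+P/n}\phi_t(\boldsymbol\eta)\|\le C\varepsilon_P.\tag{14}$$

Both terms have the form $\mathbb E\,\mathsf S_v\phi_t(\boldsymbol\eta+\boldsymbol\zeta)$, with $\boldsymbol\zeta=\Pi_P\boldsymbol\xi$ or $\boldsymbol\zeta=\sqrt{P/n}\,\boldsymbol\gamma$. In both cases $\mathbb E\|\mathbf c_{\boldsymbol\zeta}(t)\|^2=P/n$. By (11), replacing $\boldsymbol\zeta$ with $Q_t\boldsymbol\zeta$ costs at most $e\Omega/\sqrt{nP}$. By (12), $\sqrt{P/n}\,Q_t\boldsymbol\gamma$ has the law of $Q_t\Pi_P\boldsymbol\gamma$. It remains to compare $Q_t\Pi_P\boldsymbol\xi$ with $Q_t\Pi_P\boldsymbol\gamma$.

Let $\mu_m$ be the law of the real coordinate $\xi_m$, and let $\mu$ be the standard normal law. For $\theta\in[0,1]$, let $\mathbf Z$ have independent coordinates with laws $\theta\mu_m+(1-\theta)\mu$. For a unit vector $\mathbf f$, put

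$$g(\theta)=\mathbb E\langle\mathbf f,\mathsf S_v\phi_t(\boldsymbol\eta+Q_t\Pi_P\mathbf Z)\rangle.$$

Differentiate the product measure and apply Lemma 2 at the point $\boldsymbol\eta+Q_t\Pi_P\mathbf Z$. This gives

$$g'(\theta)=\sum_{p\ge0}\mathbb E\sum_{m\in I_P}\alpha_{m,p}\langle\mathbf f,\mathbf b_{m,p}\rangle,\qquad\alpha_{m,p}=\int(y-Z_m)^p\,(\mu_m-\mu)(dy).$$

The first three moments of $\mu_m$ and $\mu$ agree, so $\alpha_{m,p}=0$ for $p\le3$. For $p\ge4$, all the laws involved have $L^{2p}$ norm at most $\sqrt{2p}$. Hence $\mathbb E\alpha_{m,p}^2\le4(8p)^p\le4(8e)^pp!$. Cauchy–Schwarz, (13) and $8e\lambda\le e/4<1$ yield

$$|g'(\theta)|\le\sum_{p\ge4}\sqrt{4PK(8e)^pp!}\,\sqrt{\frac{2\lambda^{p-1}\Omega^2P}{p!\,nK}}\le\frac{C\Omega P\lambda^{3/2}}{\sqrt n}\le C\varepsilon_P.$$

The same estimate with absolute moments justifies integrating the series term by term. Integrating over $\theta$ proves (14).

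Apply $\mathsf S_v$ to the difference in (14), and call the result $E_{P,t}$. Then $E_P=\frac1T\sum_tE_{P,t}$, which proves the first claim.

For the second claim, use $\partial_m\mathsf S_vf=v^{-1/2}\mathbb E[f(\cdot+\sqrt v\boldsymbol\gamma)\gamma_m]$. Bessel's inequality and (14) give $\|\nabla E_{P,t}\|_F^2\le C\varepsilon_P^2/v$. Each member of the time basis is kept by at most $2w$ of the projections $Q_t$ and is annihilated by the others. Thus

$$\Big\|\frac1T\sum_t\nabla E_{P,t}\,Q_t\Big\|_F^2\le\frac{2w}{T^2}\sum_t\|\nabla E_{P,t}\|_F^2\le C\frac wP\varepsilon_P^2.$$

Finally, $E_{P,t}$ satisfies (7) with weights $2\omega_j$, and only lags $j\ge w$ contribute to $\nabla E_{P,t}(\mathbf I-Q_t)$. The calculation behind (10) therefore gives

$$\Big\|\frac1T\sum_t\nabla E_{P,t}(\mathbf I-Q_t)\Big\|_F\le\frac{4e\Omega}{P\sqrt n}\le C\varepsilon_P.\qquad\square$$

Appendix A combines these lemmas to prove Proposition 1. Appendix B deduces Theorems 2 and 3, and Appendix C proves Theorem 1.

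### E. Comparison With Existing Generalization Bounds

Table I compares the orders at fixed norm bounds and fixed $\tau$. The first two rows also apply to time averages, because the supremum of an average is at most the average of the suprema.

**TABLE I. Orders of generalization bounds for ESNs**

| Result | Data and loss | Order |
|---|---|---|
| [1, Theorem 2] | bounded, Lipschitz | $\sqrt{MK\log(JN)/N}$ |
| Theorem 1, via [7] | bounded, Lipschitz | $\sqrt{Kd/N}$ |
| Theorem 2 | OFDM, Lipschitz | $\sqrt{MK\log^3n/(Nn)}$ |
| Theorem 3 | OFDM, squared | $\sqrt{d/(Nn)}$ |

Theorem 2 improves on the second row when $M\log^3n\ll dn$. Theorem 3 improves on it by a factor of order $\sqrt{Kn}$ for every reservoir size.

No sharper estimate of the ERC over $N$ symbols can give this gain. Moving the expectation over the data inside the supremum shows that the expected ERC of the time-averaged loss is at least $(\sup\mathcal L-\inf\mathcal L)/\sqrt{8N}$.

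Mixing does not apply either. For square QAM, $\mathbf c_{\boldsymbol\xi}(t_0+1)$ is, up to a fixed scale, a vector over $\mathbb Z[\zeta]$ with $\zeta=e^{2\pi\imath/n}$. For $j\equiv1\pmod4$, the automorphism $\zeta\mapsto\zeta^j$ fixes $\imath$ and maps this sample to $\mathbf c_{\boldsymbol\xi}(t_0+j)$. One sample thus determines a quarter of the waveform.

## IV. Symbol Detection in MIMO-OFDM Systems

### A. System Model

Independent uniform symbols from any square QAM constellation satisfy Assumption 5 after scaling. This includes the QPSK and 16-QAM symbols used in [1]. A typical received signal is

$$\mathbf u(t)=\operatorname{clip}\Big(\sum_{0\le l<\min\{L,t\}}\mathbf H_l(t)\,\mathrm{PA}(\mathbf c_{\boldsymbol\xi}(t-l))+z(t)\Big).$$

Here $\mathrm{PA}$ is a 1-Lipschitz amplifier characteristic, and $\sum_l\max_t\|\mathbf H_l(t)\|_2\le B_X$. The map $\operatorname{clip}$ projects onto the ball of radius $B_X$, which enforces Assumption 1. The label is the waveform clipped at level $B_S\ge1$. We condition on the channel, so training and test symbols share it.

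### B. System Design Guidance

The bound (6) holds for the unconstrained least-squares readout $\widehat{\mathbf W}$. For $M\ge K$ and fixed norm bounds on the reservoir, the penalty depends on $M$ only through $\|\widehat{\mathbf W}\|_2$. This suggests selecting reservoirs by training loss and readout norm, in place of the explicit $\sqrt M$ penalty in [1, Eq. (27)].

By (5), $Nn\ge CR^4\tau^2d/\varepsilon^2$ pilot subcarriers suffice for an expected error of at most $\varepsilon$. A single pilot symbol is therefore enough when $n$ is large.

## V. Conclusion

An OFDM pilot symbol is worth a number of independent examples proportional to its number of subcarriers, when channel and reservoir memory are fixed. This holds up to logarithms for Lipschitz losses. For the squared loss, the resulting order is optimal in $N$, $n$, $M$ and $K$. We have not optimized the absolute constants or the dependence on $\tau$, so the results describe scaling and do not give numerical guarantees. It remains open whether $M$ can be replaced by $d$ in Theorem 2.

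## Appendix A: Proof of Proposition 1

Let $P_0$ be the least power of two that is at least $\min\{n,C_0\tau^2\}$. Sums over $P$ range over powers of two in $[P_0,n/2]$, and may be empty. Note that $\sum_P\varepsilon_P\le C\Omega\tau/\sqrt n$.

*Reduction to a martingale.* Let $\boldsymbol\eta^P$ be $\boldsymbol\xi$ with the subcarriers in $\mathcal C_P$ set to zero. Then $\boldsymbol\eta^n=\mathbf 0$ and $\boldsymbol\eta^P=\boldsymbol\eta^{2P}+\Pi_P\boldsymbol\xi$. Put $Y_P=\mathsf S_{P/n}G(\boldsymbol\eta^P)$. By (9),

$$\|G(\boldsymbol\xi)-Y_{P_0}\|\le\frac{2\Omega}{\sqrt{nK}}\big(2\sqrt{P_0K}+\sqrt{P_0K}\big)\le\frac{C\Omega\tau}{\sqrt n}.$$

As $P$ decreases, the variables $X_P=Y_P-\mathbb E[Y_P\mid\boldsymbol\eta^{2P}]$ are martingale differences. Moreover, $Y_P-Y_{2P}=X_P+E_P(\boldsymbol\eta^{2P})$, and $Y_n$ is constant. Telescoping, applying Lemma 4 and centering give

$$\Big\|G(\boldsymbol\xi)-\mathbb EG(\boldsymbol\xi)-\sum_PX_P\Big\|\le\frac{C\Omega\tau}{\sqrt n}\quad\text{almost surely}.\tag{15}$$

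*Tail bound.* Condition on $\boldsymbol\eta^{2P}$. By (10) and Lemma 3, Lemma 1(a) applies to $Y_P$ with

$$\nu_P^2\le C\big(\Omega^2\tau\log P/n+\varepsilon_P^2\big).$$

Hence $\sum_P\nu_P^2\le C\Omega^2\tau^2\log^2n/n$. Lemma 1(b) and (15) prove the second bound in (8).

*Variance bound.* To avoid logarithms, we first eliminate the terms $\mathbf q_m$. Write $F=F_P$ and $\boldsymbol\eta=\boldsymbol\eta^P$. Resample coordinate $m\in I_P$ to obtain $\boldsymbol\eta'=\boldsymbol\eta+y\mathbf e_m$, where $|y|\le4$. Let $\bar{\boldsymbol\eta}$ be the midpoint. Lemma 3, applied at each endpoint, gives

$$\|4F(\bar{\boldsymbol\eta})-F(\boldsymbol\eta')-3F(\boldsymbol\eta)-y\,\partial_mF(\boldsymbol\eta)\|\le5\varrho_m(\boldsymbol\eta),$$

$$\|4F(\bar{\boldsymbol\eta})-F(\boldsymbol\eta)-3F(\boldsymbol\eta')+y\,\partial_mF(\boldsymbol\eta')\|\le5\varrho_m(\boldsymbol\eta').$$

Subtracting the two vectors yields

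$$\|F(\boldsymbol\eta')-F(\boldsymbol\eta)\|\le2\|\partial_mF(\boldsymbol\eta)\|+2\|\partial_mF(\boldsymbol\eta')\|+\tfrac52\big(\varrho_m(\boldsymbol\eta)+\varrho_m(\boldsymbol\eta')\big).$$

The vectors $\boldsymbol\eta$ and $\boldsymbol\eta'$ have the same law. The conditional Efron–Stein inequality therefore gives

$$\mathbb E\|X_P\|^2\le Cg_P^2+C\varepsilon_P^2,\qquad g_P^2=\sum_{m\in I_P}\mathbb E\|\partial_mF_P(\boldsymbol\eta^P)\|^2.\tag{16}$$

It remains to sum the $g_P^2$. Let $\mathbf J_P=\nabla F_P(\boldsymbol\eta^P)$. Let $A_P^2$ be the expected squared Frobenius norm of its columns on subcarriers outside $\mathcal C_P$. Define $\widetilde A_P^2$ likewise, using its columns outside $\mathcal C_{2P}$. Then $A_P^2=\widetilde A_P^2+g_P^2$.

Since $\mathbf J_{2P}=\mathbb E[\mathbf J_P\mid\boldsymbol\eta^{2P}]-\nabla E_P(\boldsymbol\eta^{2P})$, Jensen's inequality and Lemma 4 give $A_{2P}\le\widetilde A_P+C\varepsilon_P$. Now use $\sqrt{(a+b)^2+g^2}\le\sqrt{a^2+g^2}+b$ for $b\ge0$. Downward induction from $A_n=0$ gives

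$$\Big(\sum_{P'\ge P}g_{P'}^2\Big)^{1/2}\le A_P+C\sum_{P'\ge P}\varepsilon_{P'}.$$

By (10), the right side is at most $C\Omega\tau/\sqrt n$. The $X_P$ are orthogonal, so (15) and (16) prove the first bound in (8). □

## Appendix B: Proof of Theorems 2 and 3

Write $\tilde{\mathbf x}=B_{\rm out}\mathbf x$, so that $\|\tilde{\mathbf x}(t)\|\le r$.

**Lemma 5:** *Let $\Psi(\tilde{\mathbf x},\mathbf s)$ take values in a Euclidean space and be 1-Lipschitz in each argument on $\{\|\tilde{\mathbf x}\|\le r,\ \|\mathbf s\|\le B_S\}$. Under Assumptions 1–5, the variable $Y=\frac1T\sum_t\Psi(\tilde{\mathbf x}(t),\mathbf s(t))$ satisfies both bounds in (8), with $\Omega=R$.*

*Proof:* For two input and label sequences, iterating (2) gives

$$\|\tilde{\mathbf x}(t)-\tilde{\mathbf x}'(t)\|\le\rho B_{\rm out}\sum_{j=0}^{t-1}\beta^j\big(B_{\rm in}\|(\mathbf u-\mathbf u')(t-j)\|+B_{\rm fb}\|(\mathbf s-\mathbf s')(t-j-1)\|\big).\tag{17}$$

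Changing one noise variable changes one input by at most $2B_X$. By (17), it changes $Y$ by at most $2r/T$. Lemma 1(a), applied conditionally on $\boldsymbol\xi$, gives $\|Y-\mathbb E_zY\|_{\psi_2}\le CR/\sqrt n$.

Let $\phi_t(\boldsymbol\eta)=\mathbb E_z\Psi(\tilde{\mathbf x}(t),\mathbf s(t))$, computed with symbol vector $\boldsymbol\eta$. By (17), condition (7) holds with the following contributions to the weights:

- $\rho B_{\rm out}B_{\rm in}B_X\beta^jh_l$ at lag $j+l$;
- $\rho B_{\rm out}B_{\rm fb}B_S\beta^j$ at lag $j+1$;
- $B_S$ at lag 0.

Their total is at most $R$. For $w>L$, the weight at lags $w$ and above is at most $r\beta^{w-L}\le Re^{1-w/\tau}$, because $\beta\le e^{-1/\tau}$ and $L\le\tau$. For $w\le L$, the required tail bound is immediate. Thus $\mathbb E_zY$ is an $(R,\tau)$-average evaluated at $\boldsymbol\xi$. Proposition 1 and the triangle inequality finish the proof. □

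Put $Z_{\mathbf W}=\mathcal L_N(\mathbf W)-\mathcal L(\mathbf W)$.

*Proof of Theorem 2:* Let $\nu=R\tau\log n/\sqrt n$. Lemmas 5 and 1(b) give $\|Z_{\mathbf W}\|_{\psi_2}\le C\rho_\ell\nu/\sqrt N$ for each admissible readout. The losses of two readouts differ by at most $\rho_\ell r\|\mathbf W-\mathbf W'\|_2/B_{\rm out}$. Combining this with Hoeffding's inequality gives

$$\|Z_{\mathbf W}-Z_{\mathbf W'}\|_{\psi_2}\le\frac{C\rho_\ell}{\sqrt N}\min\Big\{\nu,\frac{r\|\mathbf W-\mathbf W'\|_2}{B_{\rm out}}\Big\}.$$

In the metric defined by the minimum, the readout ball has diameter at most $\nu$. By volume comparison, it has a $y$-net of size at most $(1+2R/y)^{MK}$. Apply the tail form of Dudley's inequality [18, Theorem 8.1.6], together with the tail bound for $Z_{\mathbf 0}$. With probability at least $1-\delta$,

$$\Delta\le\frac{C\rho_\ell}{\sqrt N}\Big(\int_0^\nu\sqrt{MK\log(1+2R/y)}\,dy+\nu\sqrt{\log(2/\delta)}\Big).$$

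Since $R/\nu\le\sqrt n$, the integral is at most $C\nu\sqrt{MK\log n}$. This proves (4). □

*Proof of Theorem 3:* Put $\mathbf V=\mathbf W/B_{\rm out}$. Then

$$\|\mathbf W\mathbf x-\mathbf s\|^2=\big\langle(\mathbf V^T\mathbf V,-2\mathbf V,1),\ \Phi\big\rangle,\qquad\Phi=(\tilde{\mathbf x}\tilde{\mathbf x}^T,\mathbf s\tilde{\mathbf x}^T,\|\mathbf s\|^2).$$

As $\mathbf V$ has rank at most $d$, the first tuple has Euclidean norm at most $\sqrt d(1+\|\mathbf V\|_2)^2$. Let $\bar\Phi$ be the average of $\Phi$ over all $NT$ training samples. For every $\mathbf W$,

$$|Z_{\mathbf W}|\le\sqrt d\,(1+\|\mathbf V\|_2)^2\,\|\bar\Phi-\mathbb E\bar\Phi\|.$$

Lemma 5 applies to $\Psi=\Phi/(2R)$. Independence of the $N$ examples and Lemma 1(b) give

$$\mathbb E\|\bar\Phi-\mathbb E\bar\Phi\|^2\le\frac{CR^4\tau^2}{Nn},\qquad\|\bar\Phi-\mathbb E\bar\Phi\|_{\psi_2}\le\frac{CR^2\tau\log n}{\sqrt{Nn}}.$$

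These imply (5) and (6).

For the lower bound, take $\rho=B_X=B_S=B_{\rm in}=B_{\rm out}=L=1$ and $B_{\rm res}=B_{\rm fb}=0$. Let the receiver see only noise, $\mathbf u(t)=z(t)$, uniform on $\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_d\}$. Use ReLU, and let $\mathbf W_{\rm in}$ be the coordinate embedding of $\mathbb R^d$ into $\mathbb R^M$. Let $p=1/(d+1)$, and let $\hat p_j$ be the empirical frequency of $\mathbf e_j$. For any label map,

$$Z_{\mathbf W}+Z_{-\mathbf W}-2Z_{\mathbf 0}=2\sum_{j\le d}(\hat p_j-p)\|\mathbf W\mathbf e_j\|^2.$$

Let $\mathbf W$ keep the coordinates with $\hat p_j>p$, or those with $\hat p_j<p$. The better choice gives $4\Delta\ge\sum_j|\hat p_j-p|$.

The centered binomial variable $NT(\hat p_j-p)$ has variance $s^2\ge NT/(4d)\ge1/4$. Its fourth moment is at most $3s^4+s^2\le7s^4$. By Hölder's inequality, its mean absolute value is at least $s/\sqrt7$. Since $T\le2n$,

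$$\mathbb E\Delta\ge\frac14\sqrt{\frac d{56Nn}}\ge\frac1{30}\sqrt{\frac d{Nn}}.\qquad\square$$

## Appendix C: Proof of Theorem 1

*Upper bound.* Subtracting $\ell(\mathbf 0,\mathbf s_i(t))$ does not change the ERC, and shows that it is at most $\rho_\ell r_t$.

Maurer's inequality [7] states that, for $\rho_\ell$-Lipschitz functions $\ell_i$ on $\mathbb R^K$,

$$\mathbb E\sup_f\sum_i\epsilon_i\ell_i(f_i)\le\sqrt2\rho_\ell\,\mathbb E\sup_f\sum_i\langle\boldsymbol\epsilon_i,f_i\rangle,$$

where the $\boldsymbol\epsilon_i\in\{\pm1\}^K$ are independent and uniform. For $f_i=\mathbf W\mathbf x_i(t)$, the last supremum is the nuclear norm of $B_{\rm out}\sum_i\boldsymbol\epsilon_i\mathbf x_i(t)^T$. This matrix has rank at most $d$ and expected squared Frobenius norm at most $KNr_t^2$. Its expected nuclear norm is thus at most $r_t\sqrt{dKN}$, which proves (3).

*Lower bound.* Take $D=d$, $\sigma(y)=\rho\max\{y,0\}$ and $\mathbf W_{\rm res}=B_{\rm res}\mathbf I$. Let $\mathbf W_{\rm in}$ be $B_{\rm in}$ times the coordinate embedding. The constant input $B_X\mathbf e_j$ then produces the state $(r_t/B_{\rm out})\mathbf e_j$.

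Let $b=\max\{1,\lfloor K/8\rfloor\}\ge K/16$. There are vectors $\mathbf v_\alpha\in\{\pm K^{-1/2}\}^K$, $\alpha\in\{0,1\}^b$, with pairwise inner products at most $1/2$. For $b=1$, take two opposite vectors. Otherwise choose them greedily, since by Hoeffding's inequality each excludes at most a fraction $e^{-K/8}$ of the cube.

Let $\Lambda_1,\dots,\Lambda_d$ be independent uniform diagonal sign matrices. For fixed $\alpha^1,\dots,\alpha^d$, the $K\times d$ matrix $\mathbf V$ with columns $\Lambda_j\mathbf v_{\alpha^j}$ has independent uniform entries $\pm K^{-1/2}$. Hence $\|\mathbf V\|_2\le C_1$ with probability at least $1/2$, for an absolute constant $C_1$ [18, Theorem 4.4.5].

Put $\kappa=r_t/C_1$, and choose distinct admissible labels $\mathbf s_{lj}$ for $l\le b$ and $j\le d$. Following the idea of [9], define

$$\ell(\mathbf y,\mathbf s_{lj})=\rho_\ell\max\Big\{0,\ \max_{\alpha:\alpha_l=1}\langle\Lambda_j\mathbf v_\alpha,\mathbf y\rangle-\frac\kappa2\Big\},$$

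and set $\ell=0$ for all other labels. This loss is convex and $\rho_\ell$-Lipschitz in $\mathbf y$, and it vanishes at $\mathbf y=\mathbf 0$. When $\|\mathbf V\|_2\le C_1$, the readout $B_{\rm out}[\mathbf V\ \mathbf 0]/C_1$ is admissible. On input $B_X\mathbf e_j$ with label $\mathbf s_{lj}$, its loss is $\rho_\ell\kappa\alpha^j_l/2$.

Form the sample from $q=\min\{N,bd\}$ distinct pairs $(l,j)$, each repeated at least $N/(2q)$ times. Given the Rademacher signs, set $\alpha_l^j=1$ exactly when the signs on the copies of $(l,j)$ have positive sum. By Khintchine's inequality, the positive part of each such sum has mean at least $\frac14\sqrt{N/q}$. Use the zero readout when $\|\mathbf V\|_2>C_1$. Averaging over the matrices $\Lambda_j$ gives

$$\mathbb E_\Lambda\mathcal R_N(\mathcal F_t)\ge\frac{\rho_\ell\kappa}{16}\sqrt{\frac qN}\ge\frac{\rho_\ell r_t}{64C_1}\min\Big\{1,\sqrt{\frac{Kd}N}\Big\}.$$

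Some fixed choice of the $\Lambda_j$ attains this bound. □
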